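\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal F}

\title{Trigger Strategies without Lag\\ in Deterministic Totally-Ordered-Time Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study deterministic games with $n\geq 2$ players who have $k\geq 2$ actions each.
Time is a complete total order that is not well-ordered,
and histories are constant on a short interval after each date.
We ask whether a restriction on strategies can
admit all open-loop strategies,
give every strategy tuple a unique outcome in every subgame,
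and still let the players defend any planned history by retaliating without lag.
We show that such a restriction exists if and only if $k\geq 3$ or $n\geq 8$.
The number eight comes from the resolution of Keller's conjecture on cube tilings, which we use.
If the restriction must be neutral among each player's own actions,
the least number of players lies between $\max\{8,k+1\}$ and $8k^3$.
We also characterize, for arbitrary payoffs, the Nash equilibrium outcomes that some neutral restriction supports.
\end{abstract}

\noindent\textbf{Keywords:}
totally-ordered-time game; trigger strategy; instantaneous reaction; unique outcome; Keller's conjecture

\noindent\textbf{JEL classification codes:} C72; C73

\section{Introduction}\label{sec:introduction}

In continuous time, retaliation without lag can leave the play undetermined.
Let each of two players cooperate as long as nobody has defected, and defect otherwise.
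Permanent cooperation is consistent with these strategies.
So is the history in which both players cooperate up to and including some date $t$ and defect afterwards,
because each of them is then punishing the other.

The usual remedy is to restrict strategies.
\citet{Bergin1993} impose inertia, and \citet{Kamada2023} impose traceability and frictionality.
\citet{Kawamori2022} gives three axioms that weaken both restrictions in deterministic games,
proves that they yield a unique history when time is any complete total order,
and asks for weaker axioms.
Under his axioms, what a player does just after a date cannot depend on what the others do just after that date.
Hence a deviator can always move alone for a while.
This matters when payoffs depend on who moved first, as in preemption games.

This paper determines when such a lag is unavoidable.
We keep one feature of Kawamori's restriction:
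actions are constant on a short interval after each date.
We call a product of strategy sets \emph{playable} if it contains the open-loop strategies and each of its tuples has a unique outcome in every subgame.
A tuple \emph{guards} a planned history if it induces that history and every unilateral deviation makes some other player leave the plan without lag.
We look for one playable space in which every history can be guarded,
so that the restriction is fixed before it is known what the players will want to agree on.

The main result is Theorem~\ref{thm:main}.
Let time be complete but not well-ordered, and let each of $n\geq2$ players have $k\geq2$ actions.
Then such a space exists if and only if $k\geq3$ or $n\geq8$.
With three or more actions, all other players can retaliate at once.
With two actions, such as acting and waiting, no playable space has the property for seven or fewer players, but one does for eight.
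The reason is geometric.
With two actions, a playable space yields at each instant a tiling of $\mathbb R^n$ by unit cubes,
and a deviation that nobody can answer is a pair of cubes with a common facet.
Keller conjectured that such a pair always exists.
This is true exactly for $n\leq7$ \citep{Perron1940,Mackey2002,Brakensiek2022}.

The space that we construct for $k\geq3$ limits which actions a player may use in a response.
A \emph{neutral} restriction does not do so, and limits only what she may respond to.
For neutral restrictions a large action set is an obstacle:
the number of players must exceed $k$, and $8k^3$ players suffice (Theorem~\ref{thm:neutral}).
If a neutral restriction may instead be tailored to the plan, there is only one constraint on punishments:
no two players may both threaten to answer each other at the same instant (Theorem~\ref{thm:punishments}).
This identifies the Nash equilibrium outcomes that some neutral restriction supports.
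It also shows that three players can guard any one given plan.

These results rest on a description of all playable spaces by a local axiom that is weaker than Kawamori's (Theorem~\ref{thm:structure}).
Like him, we treat deterministic games and impose no measurability conditions.
Apart from the results on Keller's conjecture, of which the case $n=7$ is computer-assisted, everything that we use is proved here.

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:results} states the theorems.
Section~\ref{sec:literature} compares them with earlier work and credits the tools that we borrow.
Section~\ref{sec:conclusion} lists what remains open.
The proofs are in the appendix.

\section{Model}\label{sec:model}

The primitives are as follows.
\begin{itemize}
 \item
 $N=\{1,\dots,n\}$, with $n\geq2$, is the set of players.
 \item
 $T$ is a nonempty totally ordered set of dates in which every nonempty subset has an infimum.
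 Its least element is denoted by $0$.
 \item
 $A_i$ is the finite set of player $i$'s actions, with $|A_i|\geq2$.
 Elements of $A:=\prod_{i\in N}A_i$ are called profiles.
\end{itemize}
A date $t$ is \emph{open} if the set of later dates is nonempty and has no least element.
An infimum that is not attained is open.
Hence an open date exists if and only if $T$ is not well-ordered.
In $T=[0,\infty)$ every date is open.

Histories and strategies are defined as follows.
\begin{itemize}
 \item
 A map $p$ on $T$ is \emph{regular at} an open date $t$ if it is constant on $(t,r)$ for some $r>t$.
 The constant value is denoted by $p(t+)$ and called the \emph{move} at $t$.
 \item
 A \emph{path} of player $i$ is a map $T\to A_i$ that is regular at every open date.
 $P_i$ is the set of her paths, and $H:=\prod_{i\in N}P_i$ is the set of \emph{histories}.
 The restriction of a history $h$ to the dates before $t$ is denoted by $h^t$.
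 \item
 A \emph{strategy} of player $i$ is a map $\sigma_i:T\times H\to A_i$ such that $\sigma_i(t,h)$ depends only on $t$ and $h^t$.
 It is \emph{open-loop} if there is $p\in P_i$ with $\sigma_i(t,h)=p(t)$ for all $t$ and $h$.
 We identify such a strategy with $p$.
 \item
 An \emph{outcome} of a strategy tuple $\sigma$ in the subgame $(t,h)$ is a history $g$ such that $g^t=h^t$ and $g(s)=\sigma(s,g)$ for all $s\geq t$.
 When no subgame is mentioned, $t=0$.
\end{itemize}
Proposition~\ref{prop:models} relates this model to the one in which every map $T\to A$ counts as a history.
Note that a player may switch just after a date, so that $p(t+)\neq p(t)$.
A response without lag to an action taken at $t$ is a switch of this kind.
Once such switches are available for punishing, they are also available for deviating.

Definition~\ref{def:playable} collects what we require of a restriction on strategies.

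\begin{definition}\label{def:playable}
 A product $S=\prod_{i\in N}S_i$ of sets of strategies is a \emph{playable space} if
 each $S_i$ contains all open-loop strategies of player $i$ and
 each $\sigma\in S$ has exactly one outcome in every subgame.
\end{definition}

Fix a history $h^*$, called the \emph{plan}.
For a history $g\neq h^*$, the \emph{departure date} is $\tau(g):=\inf\{s:g(s)\neq h^*(s)\}$.
Definition~\ref{def:guard} expresses retaliation without lag.

\begin{definition}\label{def:guard}
 Let $S$ be a playable space and $m\geq1$.
 A tuple $\sigma\in S$ \emph{$m$-guards} $h^*$ if its outcome is $h^*$ and the following holds for all $i\in N$ and $\sigma_i'\in S_i$.
 If the outcome $g$ of $(\sigma_i',\sigma_{-i})$ differs from $h^*$ and $\tau:=\tau(g)$ is open,
 then $g_j(\tau+)\neq h_j^*(\tau+)$ for at least $m$ players $j\neq i$.
 We say \emph{guards} for $1$-guards.
\end{definition}

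For an interpretation, let $T=[0,\infty)$ and consider the following preemption game.
The plan pays $0$ to everybody.
A history $g\neq h^*$ pays $-1$ to player $i$ if the move of another player at $\tau(g)$ is off the plan, and $1$ otherwise.
A tuple with outcome $h^*$ is a Nash equilibrium of this game if and only if it guards $h^*$.

\section{Results}\label{sec:results}

We first describe the behavior of a strategy just after an open date.
\begin{itemize}
 \item
 A \emph{position} $\omega$ consists of an open date $t$ and the restriction of a history to the dates up to and including $t$.
 A history \emph{passes through} $\omega$ if it has this restriction.
 \item
 For $y\in A$, $[\omega,y]$ is the history that passes through $\omega$ and equals $y$ at all dates after $t$.
 \item
 $\sigma_i$ \emph{complies with} $\omega$ if $\sigma_i(t,h)=h_i(t)$ for the histories $h$ that pass through $\omega$.
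 \item
 $\sigma_i$ \emph{accepts} $y$ at $\omega$ if there is $r>t$ with $\sigma_i(s,[\omega,y])=y_i$ for all $s\in(t,r)$.
 \item
 A \emph{reaction} of player $i$ is a map $F_i:A\to A_i$ that does not depend on the $i$th coordinate.
 A strategy $\sigma_i$ \emph{has the reaction} $F_i$ at $\omega$ if it accepts exactly those $y$ with $y_i=F_i(y)$.
\end{itemize}

A \emph{solvable family} consists of a set $\F_i$ of reactions for each player $i$ such that
$\F_i$ contains the constant reactions and
every $F\in\prod_i\F_i$, viewed as a map $A\to A$, has exactly one fixed point.
A \emph{system} $\F$ assigns a solvable family $(\F_i^\omega)_{i\in N}$ to every position $\omega$.
Axiom~\ref{ax:reaction} requires a strategy to take its reactions from a given system.

\begin{axiom}\label{ax:reaction}
 At every position $\omega$ with which $\sigma_i$ complies, $\sigma_i$ has a reaction, and this reaction belongs to $\F_i^\omega$.
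\end{axiom}

Let $\Sigma(\F)$ be the set of tuples all of whose members satisfy Axiom~\ref{ax:reaction}.

Some solvable families are purely informational.
Let $w_i$ be a function on $A$, and call $w_i(y)$ player $i$'s \emph{signal} at $y$.
The family $w=(w_i)_{i\in N}$ is \emph{separating} if
\begin{equation}\label{eq:separating}
 \text{for all distinct $x,y\in A$ there is $i\in N$ with $x_i\neq y_i$ and $w_i(x)=w_i(y)$.}
\end{equation}
We say that this player \emph{separates} $x$ and $y$: she acts differently at the two profiles but cannot tell them apart.
By (\ref{eq:separating}), $w_i$ does not depend on the $i$th coordinate.
By Lemma~\ref{lem:separating} below, the sets of all maps $f_i\circ w_i$ with values in $A_i$ form a solvable family.
An \emph{information system} $w$ assigns a separating family $w^\omega$ to every position.
We write $\Sigma(w)$ for the space $\Sigma(\F)$ of the resulting system.

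Theorem~\ref{thm:structure} says that Axiom~\ref{ax:reaction} accounts for every playable space.
In view of its part (a), we can call a playable space $S$ \emph{neutral} if the following holds.
Whenever $F_i$ is the reaction at $\omega$ of a strategy in $S_i$ that complies with $\omega$,
so is $\lambda\circ F_i$ for every permutation $\lambda$ of $A_i$.
For example, $S$ is neutral if each $S_i$ is closed under renaming player $i$'s own actions at all dates after any given date.

\begin{theorem}\label{thm:structure}
 \begin{enumerate}[(a)]
  \item
  A product $S$ of strategy sets that contain the open-loop strategies is playable if and only if $S\subset\Sigma(\F)$ for some system $\F$.
  Each $\Sigma(\F)$ is playable.
  \item
  For every information system $w$, the playable space $\Sigma(w)$ is neutral.
  \item
  Let $S$ be playable.
  If $S$ is neutral, or if every player has two actions, then $S\subset\Sigma(w)$ for some information system $w$.
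 \end{enumerate}
\end{theorem}
\begin{proof}
 The proof is in Appendix~\ref{app:structure}.
\end{proof}

Theorem~\ref{thm:main} determines when unique play is compatible with retaliation without lag.
It assumes nothing about the space beyond Definition~\ref{def:playable}.

\begin{theorem}\label{thm:main}
 Suppose that $T$ is not well-ordered and that every player has $k$ actions.
 There is a playable space in which every history is guarded by some tuple if and only if $k\geq3$ or $n\geq8$.
 The space can be chosen so that every history is $(n-1)$-guarded by some tuple if $k\geq3$,
 and $\lfloor n/8\rfloor$-guarded by some tuple if $k=2$ and $n\geq8$.
\end{theorem}
\begin{proof}
 The proof is in Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:neutral} shows that, under neutrality, the number of players must grow with the number of actions, and that polynomial growth is enough.

\begin{theorem}\label{thm:neutral}
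 Suppose that $T$ is not well-ordered.
 Consider the statement that there is a neutral playable space in which every history is guarded by some tuple.
 \begin{enumerate}[(a)]
  \item
  The statement implies $n\geq8$ and $\sum_{i\in N}1/|A_i|>1$.
  \item
  The statement holds if $\sum_{i\in N}8^{-\lceil\log_2|A_i|\rceil}\geq1$.
 \end{enumerate}
 In particular, if every player has $k$ actions, the statement fails for $n<\max\{8,k+1\}$ and holds for $n\geq8k^3$.
\end{theorem}
\begin{proof}
 The proof is in Appendix~\ref{app:neutral}.
\end{proof}

We now fix the plan $h^*$ and let the space depend on it.
\begin{itemize}
 \item
 A \emph{punishment} of player $i$ is a map $\Psi_i:P_i\to\prod_{j\neq i}P_j$ such that
 $\Psi_i(h_i^*)=h_{-i}^*$, and $\Psi_i(p)(s)=\Psi_i(q)(s)$ whenever $p$ and $q$ agree before $s$.
 \item
 Under $\Psi_i$, player $j\neq i$ \emph{answers} $i$ at an open date $t$ if
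 $\Psi_i(p)_j(t+)\neq h_j^*(t+)$ for some $p\in P_i$ that agrees with $h_i^*$ up to and including $t$.
 \item
 A tuple $\sigma$ in a playable space \emph{implements} $(\Psi_i)_{i\in N}$ if its outcome is $h^*$ and,
 for all $i$ and $p\in P_i$, the outcome of $(p,\sigma_{-i})$ is $(p,\Psi_i(p))$.
\end{itemize}
Theorem~\ref{thm:punishments} identifies the punishments that can be threatened together.
Longer cycles of answers are allowed; only mutual answers are not.

\begin{theorem}\label{thm:punishments}
 Punishments $(\Psi_i)_{i\in N}$ are implemented by a tuple in some neutral playable space
 if and only if there is no open date at which two players answer each other.
 If every player has two actions, the same holds without the word ``neutral.''
\end{theorem}
\begin{proof}
 The proof is in Appendix~\ref{app:punishments}.
\end{proof}

Corollary~\ref{cor:nash} translates this into equilibrium outcomes and into the number of players who can retaliate at once.

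\begin{corollary}\label{cor:nash}
 Let $h^*\in H$.
 \begin{enumerate}[(a)]
  \item
  Let $u_i:H\to\mathbb R$, $i\in N$, be arbitrary payoff functions.
  Then $h^*$ is a Nash equilibrium outcome in some neutral playable space if and only if there are punishments such that
  $u_i(p,\Psi_i(p))\leq u_i(h^*)$ for all $i$ and $p\in P_i$, and no two players answer each other at the same date.
  \item
  If $T$ is not well-ordered, then $h^*$ is $m$-guarded by a tuple in some neutral playable space if and only if $m\leq(n-1)/2$.
 \end{enumerate}
 If every player has two actions, both statements hold without the word ``neutral.''
\end{corollary}
\begin{proof}
 The proof is in Appendix~\ref{app:punishments}.
\end{proof}

With two actions and time that is not well-ordered, there are therefore three cases.
Two players can guard no plan.
Three to seven players can guard any given plan, but no playable space serves all plans.
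For eight or more players, one playable space serves all plans.

\section{Relationship with literature}\label{sec:literature}

In \citet{Kawamori2022}, every map $T\to A$ is a history.
We call such maps \emph{extended histories}, and strategies defined on them \emph{extended strategies}.
An extended history $h$ is \emph{$t$-consistent} with $\sigma_i$ if $h_i(s)=\sigma_i(s,h)$ for all $s\geq t$.
Kawamori's axioms on an extended strategy $\sigma_i$ are as follows.
\begin{itemize}
 \item[(K1)]
 For all $t$ and $h$, some $g$ with $g^t=h^t$ and $g_{-i}=h_{-i}$ is $t$-consistent with $\sigma_i$.
 \item[(K2)]
 If $h$ is $t$-consistent with $\sigma_i$, then the maximal connected subsets of $\{s:s\geq t\}$ on which $h_i$ is constant are well-ordered by time.
 \item[(K3)]
 If $t$ is not the last date, $h$ and $g$ are $t$-consistent with $\sigma_i$, and $h^t=g^t$, then $h_i=g_i$ on $[t,s)$ for some $s>t$.
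\end{itemize}

Proposition~\ref{prop:models} shows that our existence results carry over to his model,
and that our impossibility results apply there to every restriction that keeps (K2) and admits our open-loop strategies.

\begin{proposition}\label{prop:models}
 \begin{enumerate}[(a)]
  \item
  Every strategy can be extended so that the following holds.
  If a tuple has exactly one outcome in every subgame, then the tuple of extensions has exactly one consistent extended history after every past.
  After the past $h^t$ of a history $h\in H$, this is the outcome of the original tuple.
  \item
  If an extended strategy $\sigma_i$ satisfies (K2) and $h$ is $t$-consistent with it, then $h_i$ is regular at every open date $s\geq t$.
 \end{enumerate}
\end{proposition}
\begin{proof}
 The proof is in Appendix~\ref{app:literature}.
\end{proof}

Proposition~\ref{prop:kawamori} shows that Axiom~\ref{ax:reaction} is weaker than (K1)--(K3), whatever the system.
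Thus every playable space can be enlarged to include Kawamori's strategies, and the spaces in our theorems include them.

\begin{proposition}\label{prop:kawamori}
 If an extended strategy satisfies (K1)--(K3), then its restriction to $H$ has a constant reaction at every position with which it complies.
\end{proposition}
\begin{proof}
 The proof is in Appendix~\ref{app:literature}.
\end{proof}

Other authors obtain fast responses by changing the notion of an outcome.
\citet{Simon1989} take limits of fine grids and allow several successive moves at one date.
\citet{Bergin1993} complete their space of inertial strategies and define outcomes as limits.
Here an outcome is simply a history at which every player follows her strategy at every date.
\citet{Stinchcombe1992} studies maximal strategy sets with well-ordered switching dates,
and \citet{AlosFerrer2015} represent such play by an extensive form.
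In the spaces constructed for Theorem~\ref{thm:main}, by contrast, the reactions at an instant cannot be put in a sequential order,
since nobody could answer the last mover.

Several of the static tools in our proofs are known.
\citet{Witsenhausen1971} found a three-agent information structure that has a unique solution for all strategies although no agent moves first.
Such structures are called process functions in work on causality \citep{Baumeler2016},
and the construction for Theorem~\ref{thm:punishments} generalizes the three-agent example.
Lemma~\ref{lem:separating} is a form of the equivalence of uniqueness and existence in \citet{Baumeler2021}.
For two actions, condition (\ref{eq:separating}) and the complementation step in Appendix~\ref{app:structure} come from the theory of unique sink orientations \citep{Szabo2001}.
The link between these orientations and Keller's conjecture is due to \citet{Schurr2004} and is worked out by \citet{Borzechowski2022}.
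We include the short proofs that we need.
Our grouping of players is a variant of the block substitution of \citet{Lagarias1992}.
The vanishing of $\phi_\emptyset$ in Appendix~\ref{app:neutral} parallels the linear constraints on processes in \citet{Oreshkov2012}.

\section{Conclusion}\label{sec:conclusion}

For deterministic games in which time is complete but not well-ordered and actions are constant just after each date,
we determined when one restriction on strategies can give unique play and let every plan be defended without lag.
When all players have $k$ actions, this is impossible exactly when $k=2$ and there are at most seven players.

Three questions remain.
Under neutrality, we do not know where between $k+1$ and $8k^3$ the least number of players lies.
With two actions and $n\geq8$, the largest $m$ for which one space $m$-guards every history is only known to lie between $\lfloor n/8\rfloor$ and $(n-1)/2$.
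Finally, Theorem~\ref{thm:main} does not cover action sets of unequal sizes.

\appendix
\section*{Appendix}

We use two facts repeatedly.

First, let $g$ pass through a position $\omega$ with date $t$.
Then $g$ agrees with $[\omega,g(t+)]$ before some $r>t$.
Hence $\sigma_i$ accepts $g(t+)$ at $\omega$ if and only if $\sigma_i(s,g)=g_i(s)$ for all $s$ in some interval $(t,r)$ with $r>t$.

Second, let $g\neq g'$ be histories, and let $s$ be the infimum of the dates at which they differ.
Then either $g(s)\neq g'(s)$, or $s$ is open and $g(s+)\neq g'(s+)$.

\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:local}
 A tuple $\sigma$ has exactly one outcome in every subgame if and only if,
 at every position with which all $\sigma_i$ comply, exactly one profile is accepted by all $\sigma_i$.
\end{lemma}
\begin{proof}
 Suppose that outcomes exist and are unique, and let all $\sigma_i$ comply with a position $\omega$ with date $t$.
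 Let $h$ pass through $\omega$.
 The outcome $g$ in the subgame $(t,h)$ passes through $\omega$, so $g(t+)$ is accepted by all.
 If $y$ is accepted by all, then $[\omega,y]$ is consistent with $\sigma$ on $[t,r)$ for some $r>t$.
 The outcome in the subgame $(r,[\omega,y])$ is then an outcome in $(t,h)$, so it equals $g$.
 Hence $y=g(t+)$.

 Conversely, assume the condition on positions and fix a subgame $(t,h)$.
 Suppose that $g\neq g'$ are outcomes, and let $s\geq t$ be the infimum of the dates at which they differ.
 They agree before $s$, so $g(s)=\sigma(s,g)=g'(s)$.
 Hence $s$ is open and $g(s+)\neq g'(s+)$.
 Both profiles are accepted by all players at a position with which all comply, which is a contradiction.

 For existence, a \emph{partial outcome} is the restriction of a history $g$ to an initial segment $I$ of $T$ such that
 $I$ contains all dates before $t$, $g^t=h^t$, and $g(s)=\sigma(s,g)$ for all $s\in I$ with $s\geq t$.
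 One example is $h^t$.
 Order partial outcomes by extension.
 Take the union of a nonempty chain, with domain $I$, and continue it by a constant profile outside $I$.
 The result is a history.
 Indeed, if an open date $s$ precedes an element of $I$, then a member of the chain covers an interval after $s$, and otherwise the result is constant after $s$.
 So the union is a partial outcome, and Zorn's lemma gives a maximal one, say the restriction of $g$ to $I$.

 Suppose that $I\neq T$, and let $s:=\inf(T\setminus I)\geq t$.
 If $s\notin I$, we can extend by the profile $\sigma(s,g)$ at $s$.
 If $s\in I$, then $s$ is open, and the partial outcome is a position $\omega$ with which all players comply.
 If $y$ is accepted by all at $\omega$, then $[\omega,y]$ extends the partial outcome to some interval $(s,r)$.
 Both cases contradict maximality.
\end{proof}

\begin{lemma}\label{lem:separating}
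 If $w$ is separating, then for all maps $f_i:w_i(A)\to A_i$, $i\in N$, there is exactly one $y\in A$ with $y_i=f_i(w_i(y))$ for all $i$.
\end{lemma}
\begin{proof}
 No player could separate two solutions, so there is at most one.
 We show by induction on $|J|$ that the equations of the players in $J\subset N$ can be solved for any fixed actions of the other players.
 This is trivial for $J=\emptyset$.
 Otherwise pick $j\in J$.
 For $a\in A_j$, let $y^a$ solve the equations of $J\setminus\{j\}$ with $y^a_j=a$ and with the fixed actions outside $J$.
 For $a\neq b$, only $j$ can separate $y^a$ and $y^b$.
 Hence $w_j(y^a)$ has the same value $c$ for all $a$, and $y^a$ with $a=f_j(c)$ solves the equations of $J$.
\end{proof}

\begin{lemma}\label{lem:trigger}
 Let $1\leq m\leq n-1$, and let $\F$ assign the same solvable family $(\F_i)_{i\in N}$ to every position.
 Suppose that for each $x\in A$ there is $F^x\in\prod_i\F_i$ with $F^x(x)=x$ and the following property.
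 If $i\in N$, $y\neq x$, and $y_j=F_j^x(y)$ for all $j\neq i$, then $y_j\neq x_j$ for at least $m$ players $j\neq i$.
 Then every history is $m$-guarded by a tuple in $\Sigma(\F)$.
\end{lemma}
\begin{proof}
 Fix a plan $h^*$.
 For each $j$, fix $a_j\in A_j$ and a map $\nu_j:A_j\to A_j$ without fixed points.
 If $h$ agrees with $h^*$ before $s$, let $\sigma_j(s,h):=h_j^*(s)$.
 Otherwise $\tau:=\tau(h)<s$, and we let
 \[
  \sigma_j(s,h):=
  \begin{cases}
   a_j & \text{if $\tau$ is not open,}\\
   \nu_j(h_j^*(\tau+)) & \text{if $\tau$ is open and $h(\tau)\neq h^*(\tau)$,}\\
   F_j^{h^*(\tau+)}(h(\tau+)) & \text{if $\tau$ is open and $h(\tau)=h^*(\tau)$.}
  \end{cases}
 \]
 These data are determined by $h^s$, so $\sigma_j$ is a strategy.

 Let $\omega$ be a position with date $t$.
 If $h^*$ does not pass through $\omega$, then $\omega$ determines one action that $\sigma_j$ prescribes at all later dates, so the reaction is constant.
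 Suppose that $h^*$ passes through $\omega$, and let $x:=h^*(t+)$.
 For $y\neq x$, the history $[\omega,y]$ has departure date $t$, and $\sigma_j$ prescribes $F_j^x(y)$ after $t$.
 For $y=x$, it agrees with $h^*$ on an interval after $t$, and there $\sigma_j$ prescribes $x_j=F_j^x(x)$.
 So the reaction is $F_j^x$, and $\sigma\in\Sigma(\F)$.

 The outcome of $\sigma$ is $h^*$.
 Let a deviation by $i$ have the outcome $g\neq h^*$, with $\tau:=\tau(g)$ open, and let $x:=h^*(\tau+)$ and $y:=g(\tau+)$.
 If $g(\tau)\neq h^*(\tau)$, then $y_j=\nu_j(x_j)\neq x_j$ for all $j\neq i$.
 Otherwise $y\neq x$ and $y_j=F_j^x(y)$ for all $j\neq i$, so the hypothesis applies.
\end{proof}

Two profiles are \emph{twins} for a separating family $w$ if they differ in exactly one coordinate and give every player the same signal.

\begin{lemma}\label{lem:twins}
 Let $w$ be an information system, and let $S\subset\Sigma(w)$ be a playable space in which every history is guarded by some tuple.
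 Then $w^\omega$ has no twins for any position $\omega$.
\end{lemma}
\begin{proof}
 Suppose that $x$ and $y$ are twins for $w^\omega$ that differ in coordinate $i$.
 Let $t$ be the date of $\omega$, and let $\sigma\in S$ guard $h^*:=[\omega,x]$.
 Every $\sigma_j$ complies with $\omega$ and accepts $x$.
 For $j\neq i$, we have $y_j=x_j$ and $w_j^\omega(y)=w_j^\omega(x)$, so $\sigma_j$ also accepts $y$.

 Let $p$ be player $i$'s path in $[\omega,y]$.
 The tuple $(p,\sigma_{-i})$ is consistent with $h^*$ up to and including $t$.
 Hence its outcome $g$ in the subgame $(t,h^*)$ is also its outcome from date $0$, and $g$ passes through $\omega$.
 All members of this tuple accept $y$, so $g(t+)=y$ by Lemma~\ref{lem:local}.
 Thus $\tau(g)=t$, and no player other than $i$ changes her move at $t$.
 This contradicts the choice of $\sigma$.
\end{proof}

The Keller graph $G_{n,s}$ has the vertex set $\{0,\dots,2s-1\}^n$.
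Two vertices are adjacent if they differ in at least two coordinates and differ by exactly $s$ in some coordinate.
We use the following published results.
\begin{itemize}
 \item
 For $n\leq7$ and every $s$, $G_{n,s}$ has no clique of size $2^n$.
 Indeed, such a clique yields a tiling of $\mathbb R^n$ by translates of the unit cube in which no two cubes share a facet \citep{Corradi1990,Lagarias1992}.
 No such tiling exists for $n\leq6$ \citep{Perron1940} or for $n=7$ \citep{Brakensiek2022}.
 \item
 $G_{8,2}$ has a clique of size $2^8$ \citep{Mackey2002}.
\end{itemize}

\begin{lemma}\label{lem:keller}
 On $\{0,1\}^n$ with $n\leq7$, every separating family has twins.
 On $\{0,1\}^8$, there is a separating family $v=(v_1,\dots,v_8)$ without twins.
\end{lemma}
\begin{proof}
 Let $w$ be a separating family on $\{0,1\}^n$ without twins.
 Rename the signals so that they lie in $\{0,\dots,s-1\}$, and map $x$ to the vertex $(sx_i+w_i(x))_{i\in N}$ of $G_{n,s}$.
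 Let $x\neq y$.
 By (\ref{eq:separating}), their images differ by exactly $s$ in some coordinate.
 The images also differ in a second coordinate: either $x$ and $y$ do, or some other player's signals differ.
 We obtain a clique of size $2^n$, so $n\geq8$.

 Conversely, take a clique of size $2^8$ in $G_{8,2}$, and write each of its vertices as $2x+c$ with $x,c\in\{0,1\}^8$.
 Two vertices differ by exactly $2$ in coordinate $i$ if and only if their $x_i$ differ and their $c_i$ agree.
 Hence every $x$ occurs exactly once, and $v(x):=c$ defines a separating family.
 Twins would give two vertices of the clique that differ in only one coordinate.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

\paragraph{Part (a)}
An open-loop strategy has a constant reaction at every position, so it satisfies Axiom~\ref{ax:reaction}.
Let $\sigma\in\Sigma(\F)$.
At a position with which all $\sigma_i$ comply, the profiles accepted by all are the fixed points of the tuple of reactions, and there is exactly one.
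By Lemma~\ref{lem:local}, $\sigma$ has exactly one outcome in every subgame.
Hence $\Sigma(\F)$ is playable, and so is every smaller product that contains the open-loop strategies.

Conversely, let $S$ be playable, fix $\omega$, and let $\sigma_i\in S_i$ comply with $\omega$.
For $y\in A$, let each $j\neq i$ use her path in $[\omega,y]$ as an open-loop strategy.
This strategy complies with $\omega$ and accepts $z$ if and only if $z_j=y_j$.
By Lemma~\ref{lem:local}, there is exactly one $a\in A_i$ such that $\sigma_i$ accepts $(a,y_{-i})$.
Thus $\sigma_i$ has a reaction at $\omega$.

Let $\F_i^\omega$ be the set of reactions of the strategies in $S_i$ that comply with $\omega$.
It contains the constants.
Since $S$ is a product, Lemma~\ref{lem:local} shows that $(\F_i^\omega)_{i\in N}$ is solvable.
By construction, $S\subset\Sigma(\F)$.

\paragraph{Part (b)}
The set of maps $f_i\circ w_i^\omega$ is closed under composition with permutations of $A_i$.
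So it suffices to realize each such map $F_i$ as the reaction at $\omega$ of a strategy that complies with $\omega$ and satisfies Axiom~\ref{ax:reaction}.
Let $t$ be the date of $\omega$.
Up to and including $t$, let the strategy play player $i$'s actions in $\omega$, whatever the history.
After $t$, let it play $F_i(h(t+))$ if the history $h$ passes through $\omega$, and a fixed action otherwise.
Its reaction is $F_i$ at $\omega$ and is constant at every other position.

\paragraph{Part (c)}
Fix $\omega$, and let $\F_i:=\F_i^\omega$ be as in part (a).
We first find a solvable family $(\mathcal G_i)_{i\in N}$ such that $\mathcal G_i$ contains $\F_i$ and is closed under permutations of $A_i$.
If $S$ is neutral, take $\mathcal G_i:=\F_i$.

Suppose instead that $A_j=\{0,1\}$ for all $j$.
We claim that a solvable family remains solvable when we add $1-F_i$ for every reaction $F_i$ of one player $i$.
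Fix reactions $F_{-i}$ of the others.
For $a\in\{0,1\}$, let $y^a$ be the fixed point when $i$ uses the constant $a$.
For any reaction $F_i$, the fixed points of $(F_i,F_{-i})$ are the profiles $y^a$ with $F_i(y^a)=a$.
There is exactly one if and only if $F_i(y^0)=F_i(y^1)$.
This condition is the same for $F_i$ and $1-F_i$, which proves the claim.
Applying it to each player in turn gives $(\mathcal G_i)_{i\in N}$.

Now let $w_i^\omega(y):=(F_i(y))_{F_i\in\F_i}$, so that every reaction in $\F_i$ is a function of $w_i^\omega$.
Suppose that no player separates the distinct profiles $x$ and $y$.
If $x_i\neq y_i$, then some $F_i\in\F_i$ has $F_i(x)\neq F_i(y)$.
Composing it with a permutation gives $G_i\in\mathcal G_i$ with $G_i(x)=x_i$ and $G_i(y)=y_i$.
If $x_i=y_i$, let $G_i$ be the constant $x_i$.
Then $G$ has the two fixed points $x$ and $y$, which is a contradiction.
Hence $w^\omega$ is separating, and $S\subset\Sigma(w)$.
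\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Two actions and at most seven players}
Suppose that every history is guarded in a playable space $S$.
By Theorem~\ref{thm:structure}(c), $S\subset\Sigma(w)$ for an information system $w$.
Since $T$ is not well-ordered, there is a position $\omega$.
By Lemma~\ref{lem:twins}, $w^\omega$ has no twins.
This contradicts Lemma~\ref{lem:keller}.

\paragraph{Two actions and at least eight players}
Let $A_i=\{0,1\}$.
Split $N$ into groups $N_1,\dots,N_8$ of size at least $\lfloor n/8\rfloor$.
Define $o:A\to\{0,1\}^8$ by $o(y)_c:=\sum_{j\in N_c}y_j \bmod 2$.
With $v$ from Lemma~\ref{lem:keller}, let $w_j(y):=v_c(o(y))$ for $j\in N_c$.

The family $w$ is separating.
Indeed, let $x\neq y$.
If $o(x)=o(y)$, then all signals agree, and any player with $x_j\neq y_j$ separates $x$ and $y$.
Otherwise some $c$ has $o(x)_c\neq o(y)_c$ and $v_c(o(x))=v_c(o(y))$.
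Then some $j\in N_c$ has $x_j\neq y_j$, and she separates them.

Let $F_j^x(y):=x_j$ if $w_j(y)=w_j(x)$, and $F_j^x(y):=1-x_j$ otherwise.
Then $F^x(x)=x$.
Let $y\neq x$ satisfy $y_j=F_j^x(y)$ for all $j\neq i$.
For $j\neq i$, we have $y_j\neq x_j$ if and only if $w_j(y)\neq w_j(x)$.
So only $i$ can separate $x$ and $y$, and hence $w_i(y)=w_i(x)$.

If all signals agreed, then $x$ and $y$ would differ only in coordinate $i$, and $o(x)$ and $o(y)$ would be twins for $v$.
Hence the signal of some group differs.
This group does not contain $i$, and each of its members $j$ has $y_j\neq x_j$.
Lemma~\ref{lem:trigger} applies with $m=\lfloor n/8\rfloor$.

\paragraph{At least three actions}
The integer $k\geq3$ has an odd divisor $q\geq3$ or is divisible by $4$.
In the first case, let $R:=\mathbb Z/q\mathbb Z$ and $\alpha:=-1$.
Otherwise let $R$ be the field with four elements, and take $\alpha\in R\setminus\{0,1\}$.
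In both cases $\alpha$ and $1-\alpha$ are units of $R$.
Identify each $A_i$ with $B\times R$, where $|B|=k/|R|$, and write an action as $a=(b(a),r(a))$.
Arrange the players in a cycle, so that player $0$ means player $n$.
Let $\alpha_1:=\alpha$, and let $\alpha_j:=1$ for $j>1$.

Let $\F_j$ consist of the reactions
\[
 F_j(y)=\bigl(\beta,\ \varphi_{b(y_{j-1})}(r(y_{j-1}))\bigr),
\]
where $\beta\in B$ and, for each $b\in B$, the map $\varphi_b:R\to R$ is either constant or of the form $r\mapsto\alpha_jr+c$.
The constant reactions are of this kind.

Take $F\in\prod_j\F_j$.
The $B$-components of a fixed point are prescribed, and they select one map $\varphi$ for each player.
The fixed points of $F$ then correspond to those of the composition of these maps around the cycle.
The composition is constant or has the form $r\mapsto\alpha r+c$, so it has exactly one fixed point.
Thus the family is solvable.

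For $x\in A$, define $F_j^x$ by $\beta:=b(x_j)$ and
\[
 \varphi_b(r):=
 \begin{cases}
  r(x_j)+\alpha_j\bigl(r-r(x_{j-1})\bigr) & \text{if } b=b(x_{j-1}),\\
  r(x_j)+1 & \text{otherwise.}
 \end{cases}
\]
Since $\alpha_j$ is a unit, $F_j^x(y)=x_j$ if and only if $y_{j-1}=x_{j-1}$.
In particular, $F^x(x)=x$.
Let $y_j=F_j^x(y)$ for all $j\neq i$.
Going around the cycle from $i$, we see that $y$ agrees with $x$ in all coordinates or in none.
Lemma~\ref{lem:trigger} applies with $m=n-1$.
\qed

\section{Proof of Theorem \ref{thm:neutral}}\label{app:neutral}

The statement in the theorem holds if and only if there is a separating family on $A$ without twins.
Necessity follows from Theorem~\ref{thm:structure}(c) and Lemma~\ref{lem:twins}.
For sufficiency, use such a family $w$ at every position.
Let $F_j^x(y)$ be $x_j$ if $w_j(y)=w_j(x)$, and a fixed action other than $x_j$ otherwise.
If $y\neq x$ and $y_j=F_j^x(y)=x_j$ for all $j\neq i$, then $x$ and $y$ are twins.
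So Lemma~\ref{lem:trigger} applies with $m=1$, and the space is neutral by Theorem~\ref{thm:structure}(b).

\paragraph{Part (a)}
Let $w$ be separating without twins.
Its restriction to a product of two-element subsets of the $A_i$ has the same properties, so $n\geq8$ by Lemma~\ref{lem:keller}.

Write $w(y):=(w_i(y))_{i\in N}$ and $W:=\prod_iw_i(A)$.
Fix $a\in A$, and let $c:=w(a)$ and $C:=w^{-1}(c)$.
For $x\in A$, define $f^x:W\to A$ by $f^x(d)_i:=x_i$ if $d_i=c_i$, and $f^x(d)_i:=a_i$ otherwise.
By Lemma~\ref{lem:separating}, $f^x\circ w$ has exactly one fixed point, and hence so does $w\circ f^x$.
Therefore
\[
 \sum_{d\in W}\mathbf 1\bigl[w(f^x(d))=d\bigr]=1\qquad\text{for all }x\in A.
\]
The term with $d=c$ is $\mathbf 1_C(x)$.
A term with $d_i\neq c_i$ does not depend on $x_i$.
Thus $\mathbf 1_C$ is a sum of functions each of which is independent of some coordinate.

Let $E_i$ be the operator that averages a real function on $A$ over coordinate $i$.
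The $E_i$ are commuting orthogonal projections for the counting measure.
Hence $\mathbf 1_C$ is the sum of the mutually orthogonal functions
\[
 \phi_J:=\prod_{i\in J}E_i\prod_{i\notin J}(\mathrm{Id}-E_i)\,\mathbf 1_C,\qquad J\subset N.
\]
By the preceding paragraph, $\phi_\emptyset=0$.
Moreover, $\phi_N$ is the positive constant $|C|/|A|$.
Since $n\geq2$,
\[
 \sum_{i\in N}\|E_i\mathbf 1_C\|^2=\sum_{J\subset N}|J|\,\|\phi_J\|^2>\sum_{J\subset N}\|\phi_J\|^2=|C|.
\]
As there are no twins, no two elements of $C$ differ only in coordinate $i$.
So $E_i\mathbf 1_C$ equals $1/|A_i|$ at exactly $|C||A_i|$ profiles and vanishes elsewhere.
Hence $\|E_i\mathbf 1_C\|^2=|C|/|A_i|$, and $\sum_i1/|A_i|>1$.

\paragraph{Part (b)}
Let $\ell_i:=\lceil\log_2|A_i|\rceil\geq1$.
Regard $A_i$ as a subset of $\{0,1\}^{\ell_i}$, and write $y_i(d)$ for the $d$th bit of $y_i$.

We first place some of the players at the leaves of a tree.
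Go through the players in nondecreasing order of $\ell_i$.
Give player $i$ a word $\kappa_i\in\{1,\dots,8\}^{\ell_i}$ that has no earlier word as a prefix.
Such a word exists as long as the sum of $8^{-\ell_j}$ over the earlier players is less than $1$.
That sum is a multiple of $8^{-\ell_i}$, so it never jumps over $1$.
By hypothesis it reaches $1$, and then we stop.
Let $M$ be the set of players who received a word.
Their words are the leaves of a finite tree in which every internal node has eight children.

For an internal node $\mu$ of length $d-1$, define $o_\mu:A\to\{0,1\}^8$ by
\[
 o_\mu(y)_c:=\sum_{j\in M:\ \kappa_j\text{ begins with }\mu c}y_j(d)\bmod 2 .
\]
A player outside $M$ receives a constant signal.
The signal of $i\in M$ consists of $(y_j)_{j\notin M}$ and of the values $v_c(o_\mu(y))$ for all nonempty prefixes $\mu c$ of $\kappa_i$.
Here $v$ is the family from Lemma~\ref{lem:keller}.

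We check (\ref{eq:separating}).
Let $x\neq y$.
If a player outside $M$ acts differently at $x$ and $y$, she separates them.
Otherwise we descend from the root through nodes below which some player acts differently.
Suppose that we are at an internal node $\mu$.
If $o_\mu(x)=o_\mu(y)$, go to any child $\mu c$ below which some player acts differently.
If not, go to a child $\mu c$ such that $c$ separates $o_\mu(x)$ and $o_\mu(y)$ for $v$.
Some player below that child acts differently, because $o_\mu(x)_c\neq o_\mu(y)_c$.
In both cases $v_c(o_\mu(x))=v_c(o_\mu(y))$.
The player at the leaf that we reach separates $x$ and $y$.

Finally, let $x$ and $y$ differ only in coordinate $i$.
If $i\notin M$, the signals of all players in $M$ differ.
If $i\in M$, choose $d$ with $x_i(d)\neq y_i(d)$, and let $\mu$ be the prefix of $\kappa_i$ of length $d-1$.
Then $o_\mu(x)$ and $o_\mu(y)$ differ in exactly one coordinate.
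Since $v$ has no twins, $v_c(o_\mu(x))\neq v_c(o_\mu(y))$ for some $c$.
Some player's word begins with $\mu c$, and her signals differ.
So there are no twins.

The last sentence of the theorem follows from (a), (b), and $8^{\lceil\log_2k\rceil}<8k^3$.
\qed

\section{Proof of Theorem \ref{thm:punishments} and Corollary \ref{cor:nash}}\label{app:punishments}

\paragraph{Necessity in Theorem \ref{thm:punishments}}
Let $\sigma\in S$ implement $(\Psi_i)_{i\in N}$, where $S$ is playable and either $S$ is neutral or every player has two actions.
By Theorem~\ref{thm:structure}(c), $S\subset\Sigma(w)$ for an information system $w$.
Suppose that $i$ and $j$ answer each other at $t$.
Let $\omega$ be the position of $h^*$ at $t$, let $x:=h^*(t+)$, and drop the superscript $\omega$.
Each $\sigma_l$ complies with $\omega$ and has a reaction $f_l\circ w_l$ there.
Moreover, $x_l=f_l(w_l(x))$.

Since $j$ answers $i$, some history $(p,\Psi_i(p))$ passes through $\omega$ and has a move $y$ at $t$ with $y_j\neq x_j$.
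It is the outcome of $(p,\sigma_{-i})$, so $y_l=f_l(w_l(y))$ for all $l\neq i$.
Hence $w_j(y)\neq w_j(x)$.
Also, only $i$ can separate $x$ and $y$, so $w_i(y)=w_i(x)$.

Symmetrically, there is a profile $z$ with $z_l=f_l(w_l(z))$ for all $l\neq j$, $w_i(z)\neq w_i(x)$, and $w_j(z)=w_j(x)$.
Thus $w_i(y)\neq w_i(z)$ and $w_j(y)\neq w_j(z)$.
In particular $y\neq z$, and neither $i$ nor $j$ separates them.
No other player does, because her action at both profiles is the same function of her signal.
This contradicts (\ref{eq:separating}).

\paragraph{Sufficiency in Theorem \ref{thm:punishments}}
Let $t$ be open, let $x:=h^*(t+)$, and let $D_i^t$ be the set of players who answer $i$ at $t$.
For $a\in A_i\setminus\{x_i\}$, let
\[
 C_{i,a}^t:=\bigl\{y\in A:\ y_i=a,\ \text{and } y_l=x_l\text{ for all }l\notin D_i^t\cup\{i\}\bigr\}.
\]
These sets do not contain $x$, and they are pairwise disjoint.
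Disjointness is clear for the same $i$.
For $i\neq j$, we may assume by hypothesis that $j\notin D_i^t$.
Then $y_j=x_j$ on $C_{i,a}^t$, whereas $y_j\neq x_j$ on $C_{j,b}^t$.

Let $h\neq h^*$ and $\tau:=\tau(h)$.
Call $i$ the \emph{culprit} of $h$ in either of two cases:
\begin{itemize}
 \item
 $h(\tau)$ and $h^*(\tau)$ differ exactly in coordinate $i$;
 \item
 $h(\tau)=h^*(\tau)$ and $h(\tau+)\in C_{i,a}^\tau$ for some $a$.
\end{itemize}
A history has at most one culprit.
If $h$ differs from $h^*$ before $s$, then $h^s$ determines whether there is a culprit and who it is.
So we can define strategies by
\[
 \sigma_j(s,h):=
 \begin{cases}
  \Psi_i(h_i)_j(s) & \text{if $h$ differs from $h^*$ before $s$ and has a culprit $i\neq j$,}\\
  h_j^*(s) & \text{otherwise.}
 \end{cases}
\]
We construct an information system $w$ with $\sigma\in\Sigma(w)$.
Let $\omega$ be a position with date $t$.

Suppose that $h^*$ does not pass through $\omega$.
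Then all histories through $\omega$ have the same culprit, or none of them has one.
If there is none, all reactions are constant, and we take constant signals.
If the culprit is $i$, give $i$ a constant signal and every $j\neq i$ the signal $y_i$.
This family is separating: use $i$ if her actions differ, and any player whose actions differ otherwise.
Player $i$'s reaction is constant.
Along $[\omega,y]$, after $t$, the strategy of $j\neq i$ prescribes a path that depends on $y$ only through $y_i$.
Her reaction is the move of this path at $t$, so it is a function of her signal.

Suppose that $h^*$ passes through $\omega$, and let $x:=h^*(t+)$.
Let $w_j^\omega(y):=(i,a)$ if $y\in C_{i,a}^t$ and $j\in D_i^t$, and let $w_j^\omega(y)$ be a blank symbol otherwise.
To check (\ref{eq:separating}), complete the sets $C_{i,a}^t$ to a partition of $A$ by singletons.
Each cell is a product whose $j$th factor is either a singleton or all of $A_j$.
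Player $j$'s signal is constant on each cell, and it is blank if the $j$th factor is a singleton.
Two profiles in the same cell give everybody the same signals.
Two different cells are disjoint, so in some coordinate they have different singletons as factors.
That player separates any profile in one cell from any profile in the other.

Now consider what $\sigma_j$ prescribes along $[\omega,y]$ just after $t$.
If $y\in C_{i,a}^t$ with $i\neq j$, it prescribes $\Psi_i(p)_j(t+)$, where $p$ follows $h_i^*$ up to and including $t$ and equals $a$ afterwards.
This action depends only on $(i,a)$, and it equals $x_j$ if $j\notin D_i^t$.
For every other $y$, it prescribes $x_j$.
Hence $\sigma_j$ has a reaction that is a function of $w_j^\omega$.
Thus $\sigma\in\Sigma(w)$, which is a neutral playable space.

It remains to check implementation.
The outcome of $\sigma$ is $h^*$, and so is that of $(h_i^*,\sigma_{-i})$.
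Let $p\neq h_i^*$, let $g:=(p,\Psi_i(p))$, and let $\tau$ be the infimum of the dates at which $p$ and $h_i^*$ differ.
Since $\Psi_i$ is a punishment, $g_{-i}$ agrees with $h_{-i}^*$ up to and including $\tau$.
So $\tau(g)=\tau$.
If $p(\tau)\neq h_i^*(\tau)$, then $i$ is the culprit of $g$.
Otherwise $\tau$ is open, $a:=p(\tau+)\neq h_i^*(\tau+)$, and $g(\tau+)\in C_{i,a}^\tau$ by the definition of $D_i^\tau$.
So $i$ is again the culprit.
In both cases $\sigma_j(s,g)=g_j(s)$ for all $s$ and all $j\neq i$.
Hence $g$ is the outcome of $(p,\sigma_{-i})$.
\qed

\paragraph{Corollary \ref{cor:nash}(a)}
Let $\sigma$ be a tuple with outcome $h^*$ in a playable space.
Define $\Psi_i$ by letting $(p,\Psi_i(p))$ be the outcome of $(p,\sigma_{-i})$.
Clearly $\Psi_i(h_i^*)=h_{-i}^*$.
Let $p$ and $q$ agree before $s$, and let $g:=(p,\Psi_i(p))$.
Then $g$ is consistent with $(q,\sigma_{-i})$ before $s$.
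So the outcome of $(q,\sigma_{-i})$ in the subgame $(s,g)$ is its outcome from date $0$.
The two outcomes therefore agree before $s$, and hence $\Psi_i(p)(s)=\Psi_i(q)(s)$.
Thus $\sigma$ implements a family of punishments.

If a deviation $\sigma_i'$ has the outcome $g$, then the open-loop deviation $g_i$ has the same outcome.
So a tuple that implements $(\Psi_i)_{i\in N}$ is a Nash equilibrium if and only if $u_i(p,\Psi_i(p))\leq u_i(h^*)$ for all $i$ and $p$.
Now apply Theorem~\ref{thm:punishments}.

\paragraph{Corollary \ref{cor:nash}(b)}
Suppose that $\sigma$ $m$-guards $h^*$, consider the punishments that it implements, and fix an open date $t$.
Any player can follow the plan up to and including $t$ and then change her move.
So she is answered at $t$ by at least $m$ players.
By Theorem~\ref{thm:punishments}, $nm\leq n(n-1)/2$.

Conversely, let $2m<n$ and $D_i:=\{i+1,\dots,i+m\}$, with indices taken modulo $n$.
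For $p\neq h_i^*$, let $\tau$ be the infimum of the dates at which $p$ and $h_i^*$ differ.
Let $\Psi_i(p)$ equal $h_{-i}^*$, except that if $\tau$ is open, each $j\in D_i$ plays a fixed action other than $h_j^*(\tau+)$ at all dates after $\tau$.
Let $\Psi_i(h_i^*):=h_{-i}^*$.
These maps are punishments under which only members of $D_i$ answer $i$.
Since $2m<n$, no two players answer each other.
A tuple that implements them $m$-guards $h^*$.
\qed

\section{Proof of Propositions \ref{prop:models} and \ref{prop:kawamori}}\label{app:literature}

\paragraph{Proposition \ref{prop:models}(a)}
Fix $a\in A$.
If an extended history $h$ is regular at every open date before $s$, then $h^s$ is the past of a history, so $\sigma_i(s,h)$ is already defined.
Otherwise let $\sigma_i(s,h):=a_i$.
After a past of the second kind, the only consistent continuation is constantly $a$.

Let $h$ be consistent with the extended tuple from date $t$ on, after a past of the first kind.
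It suffices to show that the set $Z$ of open dates at which $h$ is not regular is empty.
Otherwise let $z:=\inf Z\geq t$.
If $z\in Z$, then $h$ equals $a$ after $z$, so it is regular at $z$, which is a contradiction.
If $z\notin Z$, then $z$ is open and $h$ is constant on some interval $(z,r)$.
This interval contains no element of $Z$, which contradicts $z=\inf Z$.

\paragraph{Proposition \ref{prop:models}(b)}
Among the sets in (K2), take the first one that contains a date $r>s$.
Each date in $(s,r)$ lies in one of these sets.
That set comes no earlier than the chosen one by minimality, and no later because the date precedes $r$.
So $h_i$ is constant on $(s,r)$.

\paragraph{Proposition \ref{prop:kawamori}}
Let $\sigma_i$ comply with a position $\omega$ with date $t$, and let $y\in A$.
Apply (K1) to $t$ and $[\omega,y]$.
The resulting $g$ is a history by Proposition~\ref{prop:models}(b), and it passes through $\omega$.
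So $\sigma_i$ accepts $(g_i(t+),y_{-i})$.

If $\sigma_i$ accepts $z$, then $[\omega,z]$ is consistent with $\sigma_i$ on $[t,r)$ for some $r>t$.
Applying (K1) at $r$ gives a $t$-consistent extended history that passes through $\omega$ and has the move $z$ at $t$.
By (K3), all accepted profiles therefore have the same $i$th coordinate $a_i$.
Hence $\sigma_i$ accepts $y$ if and only if $y_i=a_i$.
\qed

\end{document}
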